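# A Short Proof of the Halperin–Zwick Approximation Ratios for Maximum Graph Bisection Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halperin and Zwick gave randomized polynomial time approximation algorithms for six problems that ask for the best way to split a graph with nonnegative edge weights into two equal halves. We give a short proof that all six of their ratios are achievable, and in fact exceed each of them. A single algorithm has expected ratio 0.707 for MAX $\frac n2$-BISECTION, MAX $\frac n2$-DENSE-SUBGRAPH, MAX $\frac n2$-UNCUT and MAX $\frac n2$-DIRECTED-BISECTION, and 0.853 for MAX $\frac n2$-VERTEX-COVER and MAX $\frac n2$-DIRECTED-UNCUT. The proof uses no triangle inequalities, no semidefinite programming hierarchy and no computer calculation. The algorithm differs from theirs. It runs in polynomial time, but it solves a very large constant number of convex programs.

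## 1 Introduction

The random hyperplane of Goemans and Williamson [GW95] finds a large cut, but the two sides of this cut may have very different sizes. Frieze and Jerrum [FJ97] bounded the cost of equalizing the sides and obtained a ratio of 0.651 for MAX $\frac n2$-BISECTION, which Ye [Ye01] raised to 0.699. Halperin and Zwick [HZ01] reached 0.7016, and improved the ratios of five related problems within the same framework. They combine triangle inequalities, Turán's theorem, outward rotations, a mixture of two roundings and a final exchange of the sides. Their Theorem 1 bounds the resulting ratio by the value of a min-max program, which they then optimize numerically over four parameters for each problem. For refinements of this approach, see [JS05] and [FL06].

Raghavendra and Tan [RT12] took another route. By conditioning a solution of the Lasserre hierarchy, they make most pairs of vertices nearly uncorrelated, so that the rounded cut is nearly balanced. This gives 0.85 for MAX $\frac n2$-BISECTION. Austrin, Benabbas and Georgiou [ABG16] improved the ratio to 0.8776, and Wu, Du and Xu [WDX15] applied hierarchy rounding to all six problems. The ratios 0.85 and 0.8776 are much better than ours. They rest on inequalities for the bivariate normal distribution over a three-dimensional domain, which are verified by computer.

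Our aim is a proof of the six guarantees of [HZ01] that can be checked entirely by hand. For every fixed $\epsilon>0$, we obtain an expected ratio of $\frac1{\sqrt2}-\epsilon$ for all six problems, and of $\frac12+\frac1{2\sqrt2}-\epsilon$ for two of them. The parallelogram law takes the place of the hierarchy. The rounding has closed-form moments, and one elementary inequality in one variable serves all the problems. We prove these guarantees with a new algorithm, and make no claim about the particular algorithm of [HZ01].

## 2 The Bisection Problems

Let $G=(V,E)$ be a directed graph without loops on $V=\{1,\dots,n\}$, where $n\ge4$ is even. An undirected graph is oriented arbitrarily. The edge weights $w_{ij}\ge0$ are scaled to sum to 1. We identify a cut $(S,T)$ with the vector $x\in\{-1,1\}^n$ that equals 1 on $S$. The cut is a *bisection* if $\sum_i x_i=0$.

Fix rationals $a,b,c,d\in[0,1]$, the largest of which is 1. An edge $(i,j)$ earns $a$, $b$, $c$ or $d$ per unit of weight when $(x_i,x_j)$ is $(1,1)$, $(1,-1)$, $(-1,1)$ or $(-1,-1)$, respectively. The total earned is

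$$value(x)=\sum_{(i,j)\in E}w_{ij}\,(p_0+p_1x_i+p_2x_j+p_3x_ix_j),$$

where

$$p_0=\tfrac{a+b+c+d}4,\quad p_1=\tfrac{a+b-c-d}4,\quad p_2=\tfrac{a-b+c-d}4,\quad p_3=\tfrac{a-b-c+d}4 .$$

MAX $(a,b,c,d)$-BISECTION asks for a bisection of maximum value. We fix an optimal bisection $x^*$ and denote its value by $\mathrm{OPT}$. In a uniformly random bisection, each edge has each of the four patterns with probability at least $\frac{n-2}{4(n-1)}\ge\frac16$. Hence

$$\tfrac16\le \mathrm{OPT}\le1. \tag{1}$$

Our ratio depends on the problem only through

$$\kappa=p_0-|p_3|=\tfrac12\min\{a+d,\;b+c\}.$$

| $abcd$ | problem | $\kappa$ | this proof | [HZ01] |
|---|---|---|---|---|
| 0110 | MAX $\frac n2$-BISECTION | 0 | 0.707 | 0.7016 |
| 1000 | MAX $\frac n2$-DENSE-SUBGRAPH | 0 | 0.707 | 0.6221 |
| 1001 | MAX $\frac n2$-UNCUT | 0 | 0.707 | 0.6436 |
| 1110 | MAX $\frac n2$-VERTEX-COVER | 1/2 | 0.853 | 0.8452 |
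| 0100 | MAX $\frac n2$-DIRECTED-BISECTION | 0 | 0.707 | 0.6440 |
| 1011 | MAX $\frac n2$-DIRECTED-UNCUT | 1/2 | 0.853 | 0.8118 |

**Table 1.** The six problems and their ratios.

## 3 Techniques Used in the Proof

The overall plan is that of Raghavendra and Tan [RT12]: find vectors with small average correlation, round them, and repair the small imbalance that remains. (See also [BRS11].) Our contribution lies in how the first two steps are carried out.

### 3.1 Using a shortest solution

Among the solutions of the relaxation whose value is nearly $\mathrm{OPT}$ or more, we take one whose Gram matrix has the least norm. If its correlations are large, they point to a signed sum of the variables that the solution leaves undetermined. We guess the value of this sum at $x^*$ and add it as a constraint. The least norm then grows by a fixed amount, which can happen only a bounded number of times. Both the norm increment and the enumeration of a few linear statistics of the optimum are modeled on the weak regularity method of Frieze and Kannan [FK99].

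### 3.2 Turning by 45 degrees

Suppose that the vector of vertex $i$ makes an angle $\theta_i$ with the reference vector $v_0$. We give $x_i$ the mean $\cos(\theta_i\pm\frac\pi4)$, and let a random hyperplane choose the sign. This multiplies every bias by exactly $\frac1{\sqrt2}$, and does approximately the same to every inner product.

The ingredients have precedents. Biases are scaled by a common factor in [ABG16]. A vector is rounded to its length times a hyperplane sign in [Ye99]. Random projection followed by independent rounding is the technique of [FL06].

## 4 One Algorithm for All the Problems

Let $M=(M_{ij})_{0\le i,j\le n}$ be a positive semidefinite matrix with unit diagonal, so that $M_{ij}=v_i\cdot v_j$ for unit vectors $v_0,\dots,v_n$. Unless indicated otherwise, sums run over $V$. For $i\in V$, write

$$v_i=m_iv_0+u_i,\qquad\text{where } u_i\perp v_0\text{ and } m_i^2+|u_i|^2=1 .$$

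Define

$$val(M)=\sum_{(i,j)\in E}w_{ij}\,(p_0+p_1M_{0i}+p_2M_{0j}+p_3M_{ij}),\qquad \|M\|^2=\frac1{n^2}\sum_{i,j}M_{ij}^2+\frac1n\sum_jM_{0j}^2 .$$

The second formula defines a Euclidean seminorm on all symmetric matrices, and $\|M\|^2\le2$ for our Gram matrices. For $s\in\{-1,1\}^n$ and $\beta\in[-1,1]$, let

$$P_{s,\beta}(M)=\Big|\frac1n\sum_js_jv_j-\beta v_0\Big|^2=\frac1{n^2}\sum_{i,j}s_is_jM_{ij}-\frac{2\beta}n\sum_js_jM_{0j}+\beta^2 .$$

This is an affine function of $M$. Applying the Cauchy–Schwarz inequality to each of the two sums gives

$$|P_{s,\beta}(M)-P_{s,\beta}(M')|\le3\,\|M-M'\| . \tag{2}$$

The algorithm appears in Fig. 1. Its only parameter is $\delta\le\frac1{12}$, the reciprocal of a positive integer. Throughout, $\alpha=\frac1{\sqrt2}$ and $\operatorname{sgn}(0)=1$.

> 1. **(Initial constraints)** Guess a multiple $z$ of $\delta$ in $[0,1]$. Let $K$ be the convex set of positive semidefinite matrices $M$ with unit diagonal, $\sum_jM_{0j}=0$ and $val(M)\ge z$.
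>
> 2. **(Removing correlations)** Find $M\in K$ that minimizes $\|M\|^2$ to within $\eta=\delta^4/128$. If $\sum_j|u_i\cdot u_j|>\delta n$ for some $i\in V$, then:
>
>    (a) let $s_j=\operatorname{sgn}(u_i\cdot u_j)$ for all $j\in V$;
>
>    (b) guess a multiple $\beta$ of $\delta/2$ in $[-1,1]$;
>
>    (c) add the constraint $P_{s,\beta}\le\delta^2/4$ to $K$, and repeat step 2.
>
> 3. **(Rounding)** Draw a standard normal vector $r$ and let
> $$y_i=\alpha\,\big(m_i+|u_i|\operatorname{sgn}(r\cdot u_i)\big).$$
> Given $r$, choose the $x_i\in\{-1,1\}$ independently, with means $y_i$.
>
> 4. **(Balancing)** Move a uniformly random set of $\frac12|\sum_ix_i|$ vertices from the larger side of $x$ to the smaller side.

**Fig. 1.** The algorithm for MAX $(a,b,c,d)$-BISECTION.

Step 3 is well defined because $|m_i|+|u_i|\le\sqrt2$. As is customary, we treat the factorization of $M$ and the sampling of $r$ as exact.

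To *guess* means to try every possibility in a separate branch. The output is the best bisection found in any branch. We call the guesses *correct* if

$$\mathrm{OPT}-2\delta\le z\le \mathrm{OPT}-\delta\qquad\text{and, each time,}\qquad\Big|\beta-\frac1n\sum_js_jx^*_j\Big|\le\frac\delta4 .$$

Correct guesses are always available, so it suffices to analyze a branch in which all guesses are correct. In such a branch, $K$ always contains the Gram matrix $M^*$ of the vectors $v_0,x_1^*v_0,\dots,x_n^*v_0$. Indeed, $\sum_jM^*_{0j}=0$, and

$$val(M^*)\ge z+\delta,\qquad P_{s,\beta}(M^*)\le\delta^2/16. \tag{3}$$

## 5 Correlations, Moments and Imbalance

We first show that step 2 ends quickly.

**Lemma 1.** *If the guesses are correct, step 2 adds at most $128/\delta^4$ constraints. Its final solution satisfies*

$$val(M)\ge \mathrm{OPT}-2\delta,\qquad\sum_im_i=0,\qquad\sum_{i,j}|u_i\cdot u_j|\le\delta n^2 . \tag{4}$$

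*Proof.* Suppose that a solution $M$ fails the test at vertex $i$, and let $M'$ be the next solution. Since $|u_i|\le1$ and $u_i\perp v_0$,

$$\sqrt{P_{s,\beta}(M)}\;\ge\;u_i\cdot\Big(\frac1n\sum_js_jv_j-\beta v_0\Big)=\frac1n\sum_j|u_i\cdot u_j|\;>\;\delta .$$

On the other hand, $P_{s,\beta}(M')\le\delta^2/4$. By (2), $\|M-M'\|\ge\delta^2/4$.

Both $M$ and $M'$ lie in the convex set from which $M$ was chosen, so $\|\frac{M+M'}2\|^2\ge\|M\|^2-\eta$. The parallelogram law now gives

$$\|M'\|^2=2\Big\|\frac{M+M'}2\Big\|^2-\|M\|^2+\frac12\|M-M'\|^2\;\ge\;\|M\|^2-2\eta+\frac{\delta^4}{32}=\|M\|^2+\frac{\delta^4}{64}.$$

As $\|M\|^2$ stays in $[0,2]$, this happens at most $128/\delta^4$ times. The properties (4) follow from the initial constraints and the stopping rule. $\square$

We turn to the rounding. Write $u_i\cdot u_j=|u_i||u_j|\sin\varphi_{ij}$, with $|\varphi_{ij}|\le\frac\pi2$. A random hyperplane separates two nonzero vectors with probability equal to their angle divided by $\pi$ [GW95]. For nonzero $u_i,u_j$ this angle is $\frac\pi2-\varphi_{ij}$, so the product of their signs has mean $\frac2\pi\varphi_{ij}$. Each term $|u_i|\operatorname{sgn}(r\cdot u_i)$ has mean 0. Therefore, for all $i,j\in V$,

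$$E[y_i]=\alpha m_i,\qquad E[y_iy_j]=\frac12m_im_j+\frac1\pi|u_i||u_j|\,\varphi_{ij}. \tag{5}$$

Moreover, $E[x_i]=E[y_i]$, and $E[x_ix_j]=E[y_iy_j]$ when $i\ne j$.

**Lemma 2.** *For distinct $i,j\in V$, we have $\big|E[x_ix_j]-\alpha M_{ij}\big|\le1-\alpha$.*

*Proof.* Let $h(\varphi)=\alpha\sin\varphi-\varphi/\pi$. Since $M_{ij}=m_im_j+u_i\cdot u_j$, (5) gives

$$\alpha M_{ij}-E[x_ix_j]=\big(\alpha-\tfrac12\big)\,m_im_j+h(\varphi_{ij})\,|u_i||u_j| .$$

By Cauchy–Schwarz, $|m_im_j|+|u_i||u_j|\le1$. As $0<\alpha-\frac12<1-\alpha$, it remains to show that $|h|\le1-\alpha$ on $[-\frac\pi2,\frac\pi2]$.

The function $h$ is odd. On $[0,\frac\pi2]$ it is concave and nonnegative, with its maximum where $\cos\varphi=\sqrt2/\pi$. Using $\pi^2<10$, and $\arcsin t\le\pi t/3$ for $0\le t\le\frac12$, we get at this point

$$\alpha\sin\varphi=\sqrt{\tfrac12-\tfrac1{\pi^2}}<\sqrt{0.4}<0.633,\qquad\frac\varphi\pi\ge\frac12-\frac{\sqrt2}{3\pi}>0.349 .$$

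Thus $|h|<0.284<1-\alpha$. $\square$

The same formula (5) also controls the imbalance.

**Lemma 3.** *If (4) holds and $n\ge2/\delta$, then $E\big[\,|\sum_ix_i|\,\big]\le\sqrt\delta\,n$.*

*Proof.* By (5), $\sum_im_i=0$ and the bound $|\varphi_{ij}|\le\frac\pi2|\sin\varphi_{ij}|$,

$$E\Big[\Big(\sum_ix_i\Big)^2\Big]\le n+\sum_{i,j}E[y_iy_j]=n+\frac1\pi\sum_{i,j}|u_i||u_j|\,\varphi_{ij}\le n+\frac12\sum_{i,j}|u_i\cdot u_j|\le\delta n^2 .$$

The claim follows by Cauchy–Schwarz. $\square$

## 6 The Performance Ratio

**Theorem 1.** *Let $a,b,c,d\in[0,1]$ be fixed rationals with maximum 1, and let $0<\epsilon<1$. There is a randomized algorithm for MAX $(a,b,c,d)$-BISECTION, on loopless graphs with nonnegative weights, that outputs a bisection of expected value at least*

$$\Big(\frac1{\sqrt2}+\Big(1-\frac1{\sqrt2}\Big)\frac{\min\{a+d,\,b+c\}}2-\epsilon\Big)\,\mathrm{OPT}.$$

*Its running time is $2^{\mathrm{poly}(1/\epsilon)}$ times a fixed polynomial in the size of the input.*

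*Proof.* Let $\delta=1/\lceil(24/\epsilon)^2\rceil$. If $n<2/\delta$, we try all bisections. Otherwise we run the algorithm of Fig. 1 and consider a branch with correct guesses.

For every edge $(i,j)$, Lemma 2 and the identity $E[x_i]=\alpha M_{0i}$ give

$$E[p_0+p_1x_i+p_2x_j+p_3x_ix_j]\;\ge\;\alpha\,(p_0+p_1M_{0i}+p_2M_{0j}+p_3M_{ij})+(1-\alpha)(p_0-|p_3|).$$

Summing with the weights $w_{ij}$, we obtain $E[value(x)]\ge\alpha\,val(M)+(1-\alpha)\kappa$.

The larger side of $x$ has at least $\frac n2$ vertices, so step 4 moves any given vertex with probability at most $\frac1n|\sum_ix_i|$. An edge loses at most its weight, and only if one of its two ends is moved. By Lemma 3, the expected loss is at most $2\sqrt\delta$. By Lemma 1 and (1), the expected value of the bisection is therefore at least

$$\alpha(\mathrm{OPT}-2\delta)+(1-\alpha)\kappa-2\sqrt\delta\;\ge\;\big(\alpha+(1-\alpha)\kappa\big)\mathrm{OPT}-4\sqrt\delta\;\ge\;\big(\alpha+(1-\alpha)\kappa-\epsilon\big)\mathrm{OPT}.$$

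For the running time we use the standard guarantee of the ellipsoid method (see [GLS88] and [Bub15, Sect. 2.2]). Suppose that a closed convex set has a polynomial time separation oracle, lies in a given ball of radius $R$, and contains some ball of radius $\theta$. Then a point of the set that minimizes a convex quadratic function to within $\eta$ can be found in time polynomial in the input size and $\log\frac R{\theta\eta}$.

We apply this in the affine space of symmetric matrices with unit diagonal and $\sum_jM_{0j}=0$, with the Frobenius norm, $R=n+1$ and $\theta=\delta^2/32$. Consider a matrix in this space within distance $\theta$ of $(1-\theta)M^*+\theta I$. It is positive semidefinite, and its entries are within $2\theta$ of those of $M^*$. Hence $val$ and every $P_{s,\beta}$ differ from their values at $M^*$ by at most $6\theta=3\delta^2/16$. By (3), the matrix lies in $K$ whenever the guesses are correct, so the guarantee applies.

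We abandon any branch in which the ellipsoid method returns no point within this time bound, or in which more than $128/\delta^4$ constraints are added. Correct branches survive. Each guess has $O(1/\delta)$ possible values, so the total number of convex programs is $(1/\delta)^{O(1/\delta^4)}=2^{\mathrm{poly}(1/\epsilon)}$. $\square$

## 7 Setting the Parameter

The choice $\epsilon=10^{-4}$ serves all six problems. The ratio of Theorem 1 is then $\frac1{\sqrt2}-\epsilon>0.707$ when $\kappa=0$, and $\frac12+\frac1{2\sqrt2}-\epsilon>0.853$ when $\kappa=\frac12$. These are the entries of Table 1, and each exceeds the corresponding ratio of [HZ01].

## 8 Concluding Remarks

The six guarantees of Halperin and Zwick follow from two facts. A bounded number of guessed linear constraints make a shortest solution of the relaxation nearly uncorrelated. One rounding then scales its first moments by $\frac1{\sqrt2}$ exactly, and its second moments by $\frac1{\sqrt2}$ up to an error of $1-\frac1{\sqrt2}$.

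The exponent of our running time does not depend on $\epsilon$, but the constant factor is far too large for practical use. The algorithm of [HZ01], in contrast, solves a single semidefinite program. We do not know whether an equally short proof exists for an algorithm of that kind.
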